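\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof#1: }}

\begin{document}

\title{Minimax optimality of the Whittle estimator\\ for non-Gaussian self-similar processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a Rosenblatt process with index $H$, the Whittle estimator converges at the slow rate $N^{1-H}$ and its limit is not Gaussian. We prove that this rate is optimal as soon as the law of the process is known only approximately. We first show that, for an arbitrary self-similar process with stationary increments and $H>1/2$, the Whittle estimator inherits any rate $N^b$, $b\le1/2$, of the quadratic variation. We then construct a one-parameter family of exactly self-similar processes, arbitrarily close to the Rosenblatt family, in which the Whittle estimator has the rate $N^{1-H}$. For almost every $H$, no estimator in this family is faster, and none is asymptotically Gaussian at this rate. The same holds near the Hermite processes of every order $q\ge 2$, with the rate $N^{2(1-H)/q}$.
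\end{abstract}

\textbf{2020 AMS Classification Numbers:} Primary: 60G18, 62C20; Secondary: 62M09, 62F12, 60H05.

\section{Introduction}

Hermite processes are the limits in the non-central limit theorem for long memory sequences (see \cite{DM}, \cite{Ta}). The process of order $q=1$ is the fractional Brownian motion (fBm), and that of order $q=2$ is the Rosenblatt process. All of them are self-similar with index $H\in(1/2,1)$ and have stationary increments ($H$-sssi in the sequel). The basic statistical problem for such a process $Z$ is to estimate $H$ from $(Z_1,\dots,Z_N)$.

Every $H$-sssi process with finite variance has the covariance of a fBm. The Whittle estimator therefore makes sense for all of them, and the user need not know which one produced the data. It is $\sqrt N$-consistent and efficient for Gaussian data (\cite{FT}, \cite{Da}), and it keeps the rate $\sqrt N$ for linear processes (\cite{GS}). Giraitis and Taqqu \cite{GT} found that it can be much slower for polynomials of Gaussian sequences. For the Rosenblatt process, Bardet and Tudor \cite{BT} proved that its rate is $N^{1-H}$ and that its limit is a Rosenblatt variable. Slow rates and Rosenblatt limits also occur for quadratic variations (\cite{TV}, \cite{CTV}, and \cite{As} for rough generalized Hermite processes) and for wavelet estimators (\cite{BT10}, \cite{CRTT}).

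Bardet and Tudor asked whether an asymptotically Gaussian estimator exists. Gaussian limits have been obtained by keeping a sparse set of increments (\cite{AT}, \cite{ALT}). For the Rosenblatt process and part of the range of $H$, they have also been obtained by subtracting from the quadratic variation an observable copy of its leading term (\cite{TV}). These results rely on the exact form of the kernel, and they leave the main question unanswered: are the slow rate and the non-Gaussian limit defects of the usual estimators, or do they belong to the problem? The known lower bounds that are slower than $\sqrt N$ do not decide this. They come from the bias caused by an unknown spectral density (\cite{GRS}, \cite{So}) or from observation noise (\cite{GH}). Here the spectral density is exactly that of the increments of a fBm, and there is no noise.

We show that both features belong to the problem once an arbitrarily small departure from the Rosenblatt law is allowed, even if exact self-similarity is kept. The result has two parts.
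\begin{itemize}
\item If the empirical mean of the squared increments of an $H$-sssi process converges in $L^2$ at the rate $N^b$, $b\le 1/2$, then so does the Whittle estimator (Theorem \ref{upper}). No chaos expansion, linearity or mixing is assumed. Non-central limit theorems transfer in a similar way (Theorem \ref{transfer}).
\item The rate $N^b$ is minimax under this assumption, and it remains so in every neighborhood of the Hermite processes. In fact it is already optimal in a fully specified one-parameter model inside the neighborhood. In that model the normalized error of every estimator has at least exponential tails, which excludes Gaussian limits (Theorem \ref{main} and its corollaries).
\end{itemize}
To our knowledge, these are the first lower bounds that match the non-central rates $N^{1-H}$ and $N^{2(1-H)/q}$. Bai and Taqqu \cite{BaT} stressed that the limit theorems for particular long memory statistics are unstable under small perturbations of the model. Our conclusion concerns all estimators. It is a statement about rates, not about constants. It is also not a lower bound for the exact Rosenblatt family: it says that any gain in rate obtained there is destroyed by an arbitrarily small self-similar perturbation.

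The lower bound requires self-similar processes with different indices and statistically close samples. The obstacle is that a sample at integer times depends on all the scales below the sampling step, where the two processes are very different. To remove it, we let each scale of the underlying white noise run on its own clock, and we place $H$ in the speeds of the clocks. A clock that is fast enough renews its noise completely between two observations, so its speed has no effect on the law of the sample. On the remaining scales, we hide a change of $H$ in a small scale-invariant random perturbation of the speeds.

Section \ref{prelim} fixes the notation. Section \ref{results} contains the construction and the statements. All the proofs are in Section \ref{proofs}.

\section{Preliminaries}\label{prelim}

Throughout, $\Theta=[H_-,H_+]\subset(1/2,1)$ with $H_-<H_+$. We write $\sd$ for the standard deviation and $|E|$ for the Lebesgue measure of a set $E$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $N$. For a process $Z$ we set
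$$
Y_k=Z_{k+1}-Z_k,\qquad Q_n(Z)=\frac1n\sum_{k=0}^{n-1}Y_k^2 .
$$

\subsection{Multiple stochastic integrals}

Let $W$ be a Gaussian white noise on $\R^2$, whose points are written $(s,y)$. Let $I_q$ be its multiple integral of order $q$ (see \cite{Nu}). For symmetric square integrable kernels,
\begin{equation}\label{product}
\E I_q(f)^2=q!\,\|f\|^2,\qquad I_q(f)I_q(g)=\sum_{r=0}^q r!\binom qr^2I_{2q-2r}(f\otimes_r g),
\end{equation}
where $\otimes_r$ is the contraction of $r$ variables. All the $L^p$ norms are equivalent on a fixed chaos. The restrictions of $W$ to disjoint sets are independent. The joint law of a family of multiple integrals does not change when their kernels are transported by a measure preserving bijection between two subsets of $\R^2$.

\subsection{The Rosenblatt and Hermite processes}

We use a time-scale representation, in the spirit of the random wavelet expansions of \cite{Chi}. Fix $q\ge1$ and a nonzero smooth even function $\varphi\ge0$ supported in $[-1/2,1/2]$, and let $\rho=\varphi*\varphi$. For $H\in\Theta$, $\nu=2(1-H)/q$ and $z=(\s,\y)=(s_i,y_i)_{i\le q}$, put
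\begin{equation}\label{hermite}
\Gamma_H(z,u)=c_H\prod_{i=1}^q e^{-\nu s_i/2}\varphi(y_i-e^{-s_i}u),\qquad
R^H_t=I_q\Big(\int_0^t\Gamma_H(\cdot,u)\,du\Big),
\end{equation}
where $c_H>0$ is such that $\E(R_1^H)^2=1$. The integral $\int e^{-\nu s}\rho(e^{-s}u)\,ds$ is a multiple of $|u|^{-\nu}$. So $R^H$ is the integrated $q$-th Wick power of a generalized Gaussian process with covariance proportional to $|u-u'|^{-\nu}$, that is, the standard Hermite process of order $q$. The same computation gives $\E R^H_tR^{H'}_t=c_Hc_{H'}c_{(H+H')/2}^{-2}\,t^{H+H'}$. Hence $H\mapsto R^H_t$ is continuous in $L^2$, uniformly in $t\in[0,1]$.

Let $\phi_k$ be the kernel of $R^H_{k+1}-R^H_k$. For $1\le r\le q$, the scalar product of $\phi_k\otimes_{q-r}\phi_k$ and $\phi_l\otimes_{q-r}\phi_l$ is a constant times
$$
\int_{[k,k+1]^2}du\,dv\int_{[l,l+1]^2}du'dv'\;\big(|u-v|\,|u'-v'|\big)^{-(q-r)\nu}\big(|u-u'|\,|v-v'|\big)^{-r\nu}.
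$$
It is at most $C|k-l|^{-2\nu}$ when $|k-l|\ge2$, and it is always at most $\|\phi_0\|^4$. Thus \eqref{product} gives the known bound (see \cite{CTV}), uniform on $\Theta$,
\begin{equation}\label{varhermite}
\Var Q_n(R^H)\le \frac Cn\sum_{k=1}^n k^{-4(1-H)/q}.
\end{equation}

\subsection{The Whittle estimator}

For $h\in(1/2,1)$, the increments of an $h$-sssi process with $\E Z_1^2=1$ have a spectral density $f_h$ proportional to $(1-\cos\lambda)\sum_{j\in\Z}|\lambda+2\pi j|^{-1-2h}$. Write $f_h=a_hg_h$, where the constant $a_h$ is such that $\int_{-\pi}^\pi\log g_h=0$. The Whittle estimator $\widehat H_N$ is a measurable minimizer over $\Theta$ of
$$
\widehat J_N(h)=\int_{-\pi}^{\pi}\frac{\widehat I_N(\lambda)}{g_h(\lambda)}\,d\lambda,\qquad\mbox{where}\quad
\widehat I_N(\lambda)=\frac1{2\pi N}\Big|\sum_{k=0}^{N-1}Y_ke^{-ik\lambda}\Big|^2 .
$$
It does not change when $Z$ is multiplied by a constant, so we normalize $\E Z_1^2=1$. Our upper bounds then hold when the scale is unknown, and our lower bounds hold even when it is known.

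\section{Optimality of the Whittle estimator}\label{results}

Given a function $b:\Theta\to(0,1/2]$ and $K>0$, let $\cS(b,K)$ be the class of all centered processes $Z$ that are $H$-sssi for some $H\in\Theta$ and satisfy $\E Z_1^2=1$ and
\begin{equation}\label{class}
\sd\big(Q_n(Z)\big)\le K\,n^{-b(H)}\qquad\mbox{for all }n\ge1 .
\end{equation}
When $b(H)<1/2$, this holds for some $K$ if the autocovariance of $(Y_k^2)$ at lag $k$ is $O(k^{-2b(H)})$.

\subsection{The Whittle estimator for a general self-similar process}

The contrast $\widehat J_N(h)$ will be written as a linear combination of the empirical variograms
\begin{equation}\label{VN}
V_N(k)=\int_{-\pi}^\pi\widehat I_N(\lambda)\,\frac{1-\cos k\lambda}{1-\cos\lambda}\,d\lambda=\frac1N\sum_{j\in\Z}(\overline Z_{j+k}-\overline Z_j)^2,\qquad \overline Z_j=Z_{(j\vee0)\wedge N},
\end{equation}
where the second equality is Parseval's identity. By self-similarity, condition \eqref{class} controls all of them.

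\begin{prop}\label{variogram}
If $Z\in\cS(b,K)$ has index $H$, then for all $k,N\ge1$,
$$
\|V_N(k)-k^{2H}\|_2\le4(1+K)\,k^{2H}(k/N)^{b(H)} .
$$
\end{prop}

\begin{theorem}\label{upper}
There is $C$, depending only on $\Theta$, such that for all $b$, $K$, $N$ and every $Z\in\cS(b,K)$ with index $H$,
$$
\E(\widehat H_N-H)^2\le C(1+K)^2N^{-2b(H)} .
$$
\end{theorem}

\begin{theorem}\label{transfer}
Let $Z\in\cS(b,K)$ have index $H\in(H_-,H_+)$. Write $b=b(H)$ and assume that $H+b/2<1$ and that
$$
\Xi_n(Z):=n^b\Big(n^{2H-1}\sum_{k=0}^{n-1}\big(Z_{(k+1)/n}-Z_{k/n}\big)^2-1\Big)
$$
converges in probability to a random variable $\Xi$. Then, with $D_H=\partial_H\log g_H$,
$$
N^b(\widehat H_N-H)\ \xrightarrow[N\to\infty]{\mathcal D}\ \frac{\int_{-\pi}^\pi (f_{H+b/2}/f_H)\,D_H\,d\lambda}{\int_{-\pi}^\pi D_H^2\,d\lambda}\ \Xi .
$$
\end{theorem}

\begin{remark}
For a Hermite process of order $q\ge2$ and $b=2(1-H)/q$, Theorem 1.1 of \cite{CTV} states that $\Xi_n$ converges in $L^2$ to a multiple of a Rosenblatt variable with index $1-b$. For $q=2$, Theorem \ref{transfer} thus gives back the rate and the Rosenblatt limit of \cite{BT}. It also explains the density $f_{(H+1)/2}$ that appears there, since $H+b/2=(H+1)/2$.
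\end{remark}

\subsection{Hermite processes with one clock per scale}\label{clocks}

Fix $H_0\in\Theta$ and two truncation parameters $\Lambda,M\ge1$. Constants may depend on them and on $q$ and $\Theta$, unless we say otherwise. For $\s\in\R^q$, let $m=\min_is_i$ and $\ell=Me^m$. Define
\begin{equation}\label{F}
\Gamma^\Lambda(z,u)=\1_{\{\max_is_i-m\le\Lambda\}}\,\Gamma_{H_0}(z,u),\qquad F(z)=\int_0^\ell\Big(1-\frac u\ell\Big)\Gamma^\Lambda(z,-u)\,du .
\end{equation}
The function $F$ is symmetric and nonnegative. It vanishes unless $|y_i|\le M+1$ for every $i$, and
\begin{equation}\label{Fbounds}
|F|+|\nabla_{\y}F|\le Ce^{H_0m},\qquad F(s_1+a,\dots,s_q+a,\y)=e^{H_0a}F(\s,\y)\quad(a\in\R).
\end{equation}
For a measurable $\omega:\R\to\R$, let $S_\omega F(z)=F\big((s_i,y_i-\omega(s_i))_{i\le q}\big)$. Then
\begin{equation}\label{slice}
\big\|(S_\omega F-S_{\omega'}F)(\s,\cdot)\big\|_{L^2(\R^q)}\le Ce^{H_0m}\min\Big(1,\sum_{i}|\omega(s_i)-\omega'(s_i)|\Big).
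\end{equation}

We call a measurable function $\Phi:\R^2\to\R$ a \emph{profile of slope} $H\in\Theta$ if $|\Phi(u,\sigma)-H\sigma|\le1/2$ everywhere. One should think of $\Phi(u,\sigma)$ as the logarithm of the amplitude of the oscillations of duration $e^\sigma$ near time $u$. Let $\chi$ be the multiple of $x\mapsto(1-|x|)_+$ such that $\int e^{-\sigma}\chi(H_0\sigma)\,d\sigma=1$. To a profile we attach speeds, clocks and a process:
\begin{equation}\label{ZPhi}
v(u,s)=\int_\R e^{-\sigma}\chi\big(\Phi(u,\sigma)-H_0s\big)\,d\sigma,\qquad
\tau_t(s)=\int_0^tv(u,s)\,du,\qquad Z^\Phi_t=I_q\big(S_{\tau_t}F-F\big).
\end{equation}

Put $\kappa=H_0/H\in(1/2,2)$ and $r_j=e^{\kappa j}$. The factor $\chi$ in \eqref{ZPhi} vanishes for $|\sigma-\kappa s|>3$ and is bounded below for $|\sigma-\kappa s|\le1/4$. Therefore
\begin{equation}\label{speed}
c\,e^{-\kappa s}\le v(u,s)\le C\,e^{-\kappa s}.
\end{equation}
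The \emph{$j$-th layer} of $Z^\Phi$ is $X^j_t=I_q(\1_{\{j\le m<j+1\}}S_{\tau_t}F)$, $j\in\Z$. By \eqref{slice} and \eqref{speed},
\begin{equation}\label{layer}
\|X^j_t-X^j_{t'}\|_2\le C\,r_j^H\min\big(1,|t-t'|/r_j\big).
\end{equation}
So $Z^\Phi_t=\sum_j(X_t^j-X_0^j)$ is well defined, and the series converges in $L^2$ uniformly over all profiles and over bounded $t$. We also use \eqref{ZPhi} when $\Phi$ is a profile plus a constant.

\begin{prop}\label{invariance}
For $t_0\ge0$, $\lambda>0$ and $a\in\R$, the following identities hold in law:
$$
(Z^\Phi_{t_0+t}-Z^\Phi_{t_0})_t= Z^{\Phi(t_0+\cdot,\,\cdot)},\qquad
(Z^\Phi_{\lambda t})_t= Z^{\Phi(\lambda\,\cdot,\,\cdot+\log\lambda)},\qquad
Z^{\Phi+a}=e^aZ^\Phi .
$$
\end{prop}

The next result is the reason for the construction. It says that the law of the sample does not depend at all on the profile below a fixed scale.

\begin{prop}\label{local}
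There are $A,C>0$ with the following property. Put
$$
\|\Psi\|_{\mu,N}=\int_0^N\!\!\int_{-A}^\infty e^{-\mu\sigma}|\Psi(u,\sigma)|\,d\sigma\,du .
$$
Let $\Phi,\Phi'$ be profiles of slopes $H,H'$, and let $\mu=1-\max(H,H')$.
\begin{itemize}
\item[(a)] The vectors $(Z^\Phi_k)_{k\le N}$ and $(Z_k^{\Phi'})_{k\le N}$ can be coupled so that each coordinate of their difference has $L^2$ norm at most $C\|\Phi-\Phi'\|_{\mu,N}$.
\item[(b)] The total variation distance between their laws is at most $CN\,\|\Phi-\Phi'\|_{\mu,N}^{1/(4q)}$.
\item[(c)] $\big|\E(Z_1^\Phi)^2-\E(Z_1^{\Phi'})^2\big|\le C\|\Phi-\Phi'\|_{2\mu,1}$.
\end{itemize}
\end{prop}

\subsection{A random profile}\label{environment}

From now on the function $b$ satisfies the following condition.

\medskip\noindent
{\bf Assumption A$(q)$:} $b$ is affine and, for all $H\in\Theta$,
$$
0<b(H)\le 2(1-H)/q\qquad\mbox{and}\qquad b(H)<\min(1/2,\,2-2H).
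$$
The main example is $b(H)=2(1-H)/q$ with $q\ge2$. Every constant $b\in(0,1/2)$ is also allowed, with $q=1$ and $H_+<1-b/2$. By \eqref{varhermite}, there is a smallest $K_0<\infty$ such that $R^H\in\cS(b,K_0)$ for all $H\in\Theta$.

We perturb the profile $H\sigma$ by a sum of copies of Matheron's dead leaves model (see \cite{BGR}). For each \emph{level} $i\ge1$, take a Poisson process of points $(u_0,\sigma_0,\theta)\in\R^2\times(0,\infty)$ with intensity $e^{-i-\sigma_0}du_0\,d\sigma_0\,d\theta$. A point stands for the box
$$
\{(u,\sigma):\ |u-u_0|\le e^{i+\sigma_0},\ |\sigma-\sigma_0|\le1\},
$$
which arrives at time $\theta$. Each box carries independent marks $(\xi_l)_{l\ge1}$ with density $e^{-|\xi|}/2$. The levels are independent of each other and of $W$. The boxes of one level that cover a given point $(u,\sigma)$ arrive at rate $4$. Using the first of them, set
$$
\eta_i(u,\sigma)=\sum_{l\ge1}l^{-3}\,[\xi_l]_{il}\;e_l(\sigma-\sigma_0).
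$$
Here $[x]_a=(x\wedge a)\vee(-a)$, and $(e_l)_{l\ge1}$ is the sequence $1,\cos t,\sin t,\cos2t,\dots$. We put $\eta_i=0$ on the null set where there is no first box. Note that $|\eta_i|\le2i$. For $\alpha>0$, let
\begin{equation}\label{eta}
\eta^H=\alpha\sum_{i\ge1}e^{-\lceil i\,b(H)\rceil}\,\eta_i .
\end{equation}
We always take $\alpha$ so small that $|\eta^H|\le1/8$ for all $H\in\Theta$. The rounding makes each weight piecewise constant in $H$, so that the weights do not reveal small changes of $H$.

The law of $\eta^H$ is invariant under the maps $(u,\sigma)\mapsto(t_0+\lambda u,\sigma+\log\lambda)$, because the Poisson intensities are. For the same reason $\eta^H$ is a shift-equivariant function of a stationary Poisson process, and hence it is mixing under shifts of $u$. The next proposition says that averages of $\eta^H$ over $[0,N]$ fluctuate by at most $N^{-b(H)}$, and that these fluctuations hide a change of slope of the same size.

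\begin{prop}\label{env}
Write $b=b(H)$ and $\eta=\eta^H$.
\begin{itemize}
\item[(a)] Let $\mu\in(0,1)$ and $N\ge2$. Let $G$ be a functional such that $|G(\zeta)-G(\zeta')|\le N^{-1}\|\zeta-\zeta'\|_{\mu,N}$ for all functions $\zeta,\zeta'$ bounded by $1/8$. Then
$$
\Var G(\eta)\le C\alpha^2N^{-2\min(b,\mu)}\log N .
$$
If $\mu>b$, then $\Var G(\eta)\le C\alpha^2N^{-2b}$. Here $C$ does not depend on $\alpha$, and it is uniform in $H$ and $\mu$ as long as $\mu-b$ is bounded away from $0$.
\item[(b)] Let $\mathcal D_N=[0,N]\times[-A,(\log N)^2]$. There is $C=C(\alpha)$ such that, for each $x>0$,
$$
\E\,G(\eta+h)\le e^{Cx}\,\E\,G(\eta)+\tfrac12+o(1)\qquad(N\to\infty).
$$
This holds uniformly over $H\in\Theta$, over functions $h(\sigma)=h_0+h_1\sigma$ with $|h_0|+|h_1|\le xN^{-b}$, and over measurable $[0,1]$-valued functionals $G$ of the restriction to $\mathcal D_N$.
\end{itemize}
\end{prop}

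\subsection{The lower bound}

We can now state our main result. An estimator $T_N$ is any measurable function of the values of the process at times $1,\dots,N$.

\begin{theorem}\label{main}
Let $q\ge1$, let $b$ satisfy Assumption A$(q)$, and let $K>K_0$ and $\varepsilon>0$. There exist $L<\infty$ and processes $U^H$, $H\in\Theta$, whose laws depend measurably on $H$, with the following properties.
\begin{itemize}
\item[(i)] $U^H$ is $H$-sssi and belongs to $\cS(b,K)$. It has moments of all orders and mixing increments, and
$$\sup_{0\le t\le1}\|U^H_t-R^H_t\|_2\le\varepsilon .$$
\item[(ii)] For every Lipschitz function $\psi:\R^p\to\R$, the increments $Y_k$ of $U^H$ satisfy
$$
\Var\Big(\frac1N\sum_{k=0}^{N-1}\psi(Y_k,\dots,Y_{k+p-1})\Big)=O\big(N^{-2\min(b(H),1-H)}\log N\big).
$$
\item[(iii)] For every sequence of estimators $(T_N)$, every Borel set $E\subset\Theta$ and every $x>0$,
\begin{equation}\label{lower}
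\liminf_{N\to\infty}\int_E\P\Big(N^{b(H)}\,|T_N(U^H)-H|\ge x\Big)\,dH\ \ge\ \frac{|E|}4\,e^{-Lx}.
\end{equation}
\end{itemize}
\end{theorem}

In (iii) the estimator may use the whole specification of the family, since $H$ is the only unknown. Property (ii) shows that the bound does not come from hiding a longer memory in some other local statistic. For $q=2$ and $b(H)=1-H$, all these statistics converge, up to a logarithm, as fast as the sample mean of Rosenblatt increments. The constant $L$ depends on $\varepsilon$.

\begin{corollary}\label{minimax}
Under the assumptions of Theorem \ref{main}, let $E\subset\Theta$ be an interval of positive length. Let $\mathcal N$ be the set of $Z\in\cS(b,K)$ whose index $H$ lies in $E$ and which can be coupled with $R^H$ so that $\sup_{t\le1}\|Z_t-R_t^H\|_2\le\varepsilon$. Then, for all large $N$,
$$
0<c\le\inf_{T_N}\ \sup_{Z\in\mathcal N}N^{2b(H)}\,\E(T_N-H)^2\le\sup_{Z\in\cS(b,K)}N^{2b(H)}\,\E(\widehat H_N-H)^2\le C .
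$$
\end{corollary}

The Whittle estimator does not depend on $b$, $K$ or $q$, so it attains all these minimax rates at once.

\begin{corollary}\label{nogauss}
In the model $(U^H)_{H\in\Theta}$, let $(T_N)$ be any sequence of estimators. For Lebesgue almost every $H\in\Theta$:
\begin{itemize}
\item[(a)] $N^{b(H)}(T_N-H)$ does not tend to $0$ in probability;
\item[(b)] there is no deterministic sequence $(u_N)$ with $\liminf u_NN^{-b(H)}>0$ such that $u_N(T_N-H)$ converges to a Gaussian law.
\end{itemize}
\end{corollary}

\section{Proofs}\label{proofs}

\subsection{Upper bounds}

\begin{lemma}\label{coeff}
For $h\in\Theta$ and $0<|\lambda|\le\pi$,
$$
\frac1{g_h(\lambda)}=\sum_{k\ge1}w_h(k)\frac{1-\cos k\lambda}{1-\cos\lambda},\qquad\mbox{with}\quad|\partial_h^rw_h(k)|\le Ck^{-2-2h}(1+\log k)^r\quad(r=0,1,2).
$$
If $\zeta$ is smooth, even, $2\pi$-periodic and vanishes near $0$, then $\zeta/g_h$ has an expansion of the same form, with coefficients $O(k^{-4})$ uniformly in $h$.
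\end{lemma}

\pf{} The function $G_h=(1-\cos\lambda)/g_h$ is even, periodic, and smooth away from $2\pi\Z$. On $[-\pi,\pi]$ it is a constant times $|\lambda|^{1+2h}/(1+|\lambda|^{1+2h}B_h(\lambda))$, where the constant and $B_h(\lambda)\ge0$ are smooth in $(h,\lambda)$. Hence
$$
|\partial_\lambda^p\partial_h^rG_h(\lambda)|\le C|\lambda|^{1+2h-p}\big(1+\big|\log|\lambda|\big|\big)^r\qquad(p\le4,\ r\le 2).
$$
Let $w_h(k)=-\pi^{-1}\int_{-\pi}^\pi G_h\cos k\lambda\,d\lambda$. Split this integral with a smooth cutoff at $|\lambda|\asymp1/k$. Bound the inner part directly, and integrate the outer part by parts four times. This gives the stated estimate. Since $G_h(0)=0$, the Fourier series of $G_h$ is $\sum_kw_h(k)(1-\cos k\lambda)$. The last claim holds because $\zeta G_h$ is smooth. \qed

\pf{ of Proposition \ref{variogram}} Write $b=b(H)$. By \eqref{class} with $n=1$, $\|Z_t^2\|_2\le(1+K)t^{2H}$.

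Let $k\le N$. Split the indices $0\le j\le N-k$ in \eqref{VN} according to their residue $r$ modulo $k$. The class $r$ has $n_r\le N/k$ elements. Its sum has the law of $k^{2H}n_rQ_{n_r}(Z)$, so it differs from $k^{2H}n_r$ by at most $Kk^{2H}(N/k)^{1-b}$ in $L^2$. Moreover $\sum_rn_r=N-k+1$. There are at most $2(k-1)$ other nonzero terms in \eqref{VN}, each of norm at most $(1+K)k^{2H}$. Thus
$$
\|V_N(k)-k^{2H}\|_2\le k^{2H}\big(K(k/N)^b+3(1+K)k/N\big).
$$
If $k>N$, there are at most $2k$ nonzero terms, each of norm at most $(1+K)N^{2H}$. Then $\|V_N(k)\|_2\le2(1+K)kN^{2H-1}\le2(1+K)k^{2H}$. The result follows in both cases. \qed

\pf{ of Theorem \ref{upper}} Let $J(h)=\int_{-\pi}^\pi f_H/g_h$. Since $\int_{-\pi}^\pi f_H(\lambda)\frac{1-\cos k\lambda}{1-\cos\lambda}\,d\lambda=k^{2H}$, Lemma \ref{coeff} gives
\begin{equation}\label{expansion}
\widehat J_N(h)-J(h)=\sum_{k\ge1}w_h(k)\big(V_N(k)-k^{2H}\big).
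\end{equation}
We have $J(h)-J(H)=a_H\int\big(g_H/g_h-1-\log(g_H/g_h)\big)$. This is positive for $h\ne H$, and $J'(H)=0$, $J''(H)=a_H\int D_H^2>0$. By compactness, there is $c_0>0$ with $J(h)-J(H)\ge c_0(h-H)^2$ for all $h,H\in\Theta$.

Let $\Theta_H=\{h\in\Theta:h\ge H-1/8\}$. By \eqref{expansion} and Proposition \ref{variogram}, for $r=0,1,2$,
\begin{equation}\label{unif}
\Big\|\sup_{\Theta_H}\big|\partial_h^r(\widehat J_N-J)\big|\Big\|_2\le C(1+K)N^{-b}\sum_{k\ge1}k^{-7/4+b}(1+\log k)^2\le C(1+K)N^{-b}.
\end{equation}
If $\widehat H_N\in\Theta_H$, the inequality $\widehat J_N(\widehat H_N)\le\widehat J_N(H)$ gives $c_0|\widehat H_N-H|\le\sup_{\Theta_H}|\widehat J_N'-J'|$.

It remains to bound $\P(\widehat H_N\notin\Theta_H)$. The functions $f_H/g_h$ are dominated by the integrable function $C|\lambda|^{2H_--2H_+}$. So there is a cutoff $0\le\zeta\le1$ as in Lemma \ref{coeff}, depending only on $\Theta$, such that $\int\zeta f_H/g_h\ge J(H)+c_0/128$ for all $h\in\Theta\setminus\Theta_H$. Since $\widehat J_N(h)\ge\int\zeta\widehat I_N/g_h$, the event $\widehat H_N\notin\Theta_H$ implies
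$$
|\widehat J_N(H)-J(H)|+\sup_{h\in\Theta}\Big|\int\frac{\zeta}{g_h}(\widehat I_N-f_H)\Big|\ge\frac{c_0}{128}.
$$
By Lemma \ref{coeff} and Proposition \ref{variogram}, the left side has $L^2$ norm at most $C(1+K)N^{-b}$. Chebyshev's inequality completes the proof. \qed

\pf{ of Theorem \ref{transfer}} We may compute the estimator from $(N^HZ_{j/N})_{j\le N}$, which has the law of the sample. For an interval $I=[t,t']$, let $Z^I_u=|I|^{-H}(Z_{t+u|I|}-Z_t)$. This process has the law of $Z$.

Fix $k$. The sum over the class $r$ in the proof of Proposition \ref{variogram} now equals
$$
k^{2H}n_r\big(1+n_r^{-b}\,\Xi_{n_r}(Z^I)\big),\qquad I=[r/N,(r+kn_r)/N].
$$
As $N\to\infty$, we have $n_r\sim N/k$, and the endpoints of $I$ tend to $0$ and $1$. For fixed $p$, $\Xi_p(Z^I)\to\Xi_p(Z)$ in probability, because $Z$ is continuous in $L^2$. Also $\Xi_{n_r}(Z^I)-\Xi_p(Z^I)$ has the law of $\Xi_{n_r}(Z)-\Xi_p(Z)$. Letting $N$ and then $p$ tend to infinity, we get $\Xi_{n_r}(Z^I)\to\Xi$ in probability. The boundary terms of $V_N(k)$ are $O(1/N)$ in $L^2$. Therefore
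$$
N^b\big(V_N(k)-k^{2H}\big)\longrightarrow k^{2H+b}\,\Xi\quad\mbox{in probability}.
$$
Differentiate \eqref{expansion} and control the tail of the series by Proposition \ref{variogram}. This gives, in probability,
$$
N^b\widehat J_N'(H)\longrightarrow\Xi\sum_{k\ge1}\partial_Hw_H(k)\,k^{2H+b}=\Xi\int f_{H+b/2}\,\partial_H\Big(\frac1{g_H}\Big)=-a_H\,\Xi\int\frac{f_{H+b/2}}{f_H}D_H .
$$
By Theorem \ref{upper}, $\widehat H_N\to H$ in probability, so $\widehat J_N'(\widehat H_N)=0$ with probability tending to one. The mean value theorem, \eqref{unif} with $r=2$ and the value of $J''(H)$ give the result. \qed

\subsection{Clocks and profiles}

\pf{ of Proposition \ref{invariance}} The kernel of $Z^\Phi_{t_0+t}-Z^\Phi_{t_0}$ is $S_{\tau_{t_0}}(S_{\tau_{t_0+t}-\tau_{t_0}}F-F)$. The map $(s,y)\mapsto(s,y-\tau_{t_0}(s))$ preserves Lebesgue measure, and $\tau_{t_0+t}-\tau_{t_0}$ is the clock of $\Phi(t_0+\cdot,\cdot)$. This proves the first identity. A change of variables shows that $\tau_{\lambda t}$ is the clock of $\Phi(\lambda\,\cdot,\cdot+\log\lambda)$, which proves the second. Finally, the clock of $\Phi+a$ is $\tau_t(s-a/H_0)$. The third identity follows by translating $W$ in the variable $s$ and using \eqref{Fbounds}. \qed

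The next lemma is a simple case of known estimates for Gaussian polynomials. We prove it by the regularized integration by parts used in \cite{NP}.

\begin{lemma}\label{poly}
Let $g$ be a standard Gaussian variable, and let $P$ be a real polynomial of degree $q$ with leading coefficient $a>0$. The total variation distance between the laws of $P(g)$ and $P(g)+h$ is at most $C|h|^{1/(4q)}$, where $C$ depends only on $a$ and $q$.
\end{lemma}

\pf{} We may assume that $0<h\le1$. Let $f$ be continuous with $|f|\le1$, and put $\psi(t)=\int_t^{t+h}f$. Then $|\psi|\le h$, $|\psi'|\le2$, and we must bound $\E\psi'(P(g))$. With $B=P'/(P'^2+h)$,
$$
\psi'(P)=(\psi\circ P)'\,B+\psi'(P)\,\frac h{P'^2+h}.
$$
The rational function $B$ is bounded by $h^{-1/2}$ and has a bounded number of intervals of monotonicity. So its product with the Gaussian density has total variation at most $Ch^{-1/2}$. After an integration by parts, the first term contributes at most $Ch^{1/2}$. The second contributes at most $2h^{1/2}+2\P(|P'(g)|\le h^{1/4})$. For $q\ge2$, this event forces $g$ to lie within $Ch^{1/(4(q-1))}$ of a complex root of $P'$. For $q=1$, its probability is at most $h^{1/4}/a$. \qed

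\pf{ of Proposition \ref{local}} By \eqref{speed}, there is $s_0>0$ such that $v(u,s)>2M+2$ for all $s\le-s_0$ and all profiles. Let $A=2s_0+3$. Then, for $s>-s_0$, only values $\sigma\ge-A$ contribute to $v(u,s)$. Primes will refer to $\Phi'$, and we put $\overline H=\max(H,H')$. Since $\chi$ is Lipschitz, for $s>-s_0$,
\begin{equation}\label{vdiff}
|\tau_k(s)-\tau'_k(s)|\le C\int_0^k\!\!\int_{-A}^\infty e^{-\sigma}\,|\Phi-\Phi'|(u,\sigma)\,\1_{\{s\in\Sigma(\sigma)\}}\,d\sigma\,du .
\end{equation}
Here $\Sigma(\sigma)$ is the set of $s$ such that $H_0s$ lies within $3/2$ of $H\sigma$ or of $H'\sigma$. It has bounded measure, and $e^{H_0s}\le Ce^{\overline H\sigma}$ on it when $\sigma\ge-A$.

\smallskip
(a) The function $S_{\tau_k}F$ is supported in $\Omega_k^q$, where $\Omega_k=\{(s,y):|y-\tau_k(s)|\le M+1\}$. In the half-plane $\{s\le-s_0\}$, the sets $\Omega_0,\dots,\Omega_N$ are pairwise disjoint, and so are $\Omega'_0,\dots,\Omega_N'$.

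Define $\tau''_k(s)=\tau_k(s)$ for $s\le-s_0$ and $\tau''_k(s)=\tau'_k(s)$ for $s>-s_0$, and let $\Omega_k''$ be the corresponding sets. Consider the map given on $\Omega_k'$ by
$$
(s,y)\mapsto\big(s,\,y-\tau'_k(s)+\tau_k''(s)\big),\qquad k=0,\dots,N.
$$
It is the identity for $s>-s_0$. By disjointness, it is a well defined measure preserving bijection from $\bigcup_k\Omega_k'$ onto $\bigcup_k\Omega''_k$. It transports $S_{\tau'_k}F$ to $S_{\tau_k''}F$ for every $k$, including $k=0$. Hence $(Z_k^{\Phi'})_{k\le N}$ has exactly the law of $(Z_k^\Phi+\Delta_k)_{k\le N}$, where
$$
\Delta_k=I_q\big(S_{\tau_k''}F-S_{\tau_k}F\big).
$$
On the support of $F$, the $s_i$ are within $\Lambda$ of each other. So \eqref{slice}, \eqref{vdiff} and Minkowski's inequality give
$$
\|\Delta_k\|_2\le C\Big(\int_{-s_0}^\infty e^{2H_0s}|\tau_k(s)-\tau_k'(s)|^2ds\Big)^{1/2}\le C\|\Phi-\Phi'\|_{\mu,N}.
$$

\smallskip
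(b) The variables $\Delta_k$ depend only on the restriction of $W$ to $\{s>-s_0-\Lambda\}$. Let $\iota_k$ be the indicator of $\Omega_k\cap\{-s_0-\Lambda-1\le s\le-s_0-\Lambda\}$, normalized in $L^2$. The variables $\gamma_k=I_1(\iota_k)$, $1\le k\le N$, are independent standard Gaussians. Let $\mathcal G$ be generated by the part of $W$ orthogonal to them. Every $\Delta_k$ is $\mathcal G$-measurable.

The kernel of $Z_k^\Phi$ lives on $\Omega_k^q\cup\Omega_0^q$, so $Z_k^\Phi$ does not involve $\gamma_l$ for $l\ne k$. Thus $Z_k^\Phi=P_k(\gamma_k)$, where $P_k$ is a polynomial of degree $q$ with $\mathcal G$-measurable coefficients. Its leading coefficient is
$$
\langle S_{\tau_k}F-F,\iota_k^{\otimes q}\rangle=\langle F,\iota_0^{\otimes q}\rangle>0,
$$
which depends neither on $k$ nor on $\Phi$. Given $\mathcal G$, both $(Z_k^\Phi)_k$ and $(Z_k^\Phi+\Delta_k)_k$ have independent coordinates. By Lemma \ref{poly}, the total variation distance is at most $C\sum_k\E|\Delta_k|^{1/(4q)}$, and we conclude with (a).

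\smallskip
(c) If $m\le-s_0$, then $S_{\tau_1}F(\s,\cdot)$ and $F(\s,\cdot)$ have disjoint supports. The squared norm of their difference is then $2\|F(\s,\cdot)\|^2$, whatever the profile. For $m>-s_0$, we use the inequality $\big|\|f\|^2-\|f'\|^2\big|\le\|f-f'\|(\|f\|+\|f'\|)$ with \eqref{slice} and \eqref{speed}. This gives
$$
\big|\E(Z_1^\Phi)^2-\E(Z_1^{\Phi'})^2\big|\le C\int_{-s_0}^\infty\big(e^{H_0s}\big)^{2-1/\overline H}\,|\tau_1(s)-\tau_1'(s)|\,ds .
$$
On $\Sigma(\sigma)$, the first factor is at most $Ce^{(2\overline H-1)\sigma}$. So \eqref{vdiff} yields the claim. \qed

\pf{ of Proposition \ref{env}} (a) We use the Poincar\'e inequality for Poisson processes (\cite{LP}, Theorem 18.7). If $\Pi$ has a $\sigma$-finite intensity $\mathfrak m$ and $f(\Pi)\in L^2$, it states that
$$
\Var f(\Pi)\le\int\E\big(f(\Pi+\delta_p)-f(\Pi)\big)^2\,\mathfrak m(dp).
$$
We apply it to the marked boxes of all the levels.

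Add a box $(u_0,\sigma_0,\theta)$ of level $i$. The field $\eta$ can change only in this box. At a given point of the box, it changes only if no box of level $i$ covered that point before time $\theta$, an event of probability $e^{-4\theta}$. The change is then at most $\alpha e^{-bi}\sum_ll^{-3}(|\xi_l|+|\xi'_l|)$, where $\xi$ and $\xi'$ are the marks of the new box and of the former first box. Marks are independent of positions and arrival times. So the change at that point has $L^2$ norm at most $C\alpha e^{-bi-2\theta}$, the new marks being integrated out as well.

Let $\beta_N$ be the length of $[u_0-e^{i+\sigma_0},u_0+e^{i+\sigma_0}]\cap[0,N]$. By Minkowski's inequality, the change of $G(\eta)$ has $L^2$ norm at most
$$
C\alpha\,e^{-bi-2\theta}\,e^{-\mu\sigma_0}\,\1_{\{\sigma_0\ge-A-1\}}\,\beta_N/N .
$$
We have $\int\beta_N\,du_0=2Ne^{i+\sigma_0}$ and $\beta_N\le\min(N,2e^{i+\sigma_0})$. Therefore
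$$
\Var G(\eta)\le C\alpha^2\sum_{i\ge1}e^{-2bi}\int_{-A-1}^\infty e^{-2\mu\sigma_0}\min\big(1,e^{i+\sigma_0}/N\big)\,d\sigma_0 .
$$
Since $0<2b<1$, we have $\sum_ie^{-2bi}\min(1,e^{i+\sigma_0}/N)\le C(e^{\sigma_0}/N)^{2b}$. This proves the claim for $\mu>b$. In general, put $\mu'=\min(b,\mu)$ and $t=i+\sigma_0+A$. The bound is then at most
$$
C\alpha^2\int_0^\infty(1+t)\,e^{-2\mu't}\min(1,e^t/N)\,dt\le C\alpha^2N^{-2\mu'}\log N .
$$

\smallskip
(b) We produce the function $h$ by translating some of the marks. Take a smooth $\vartheta$ supported in $[-1,1]$ with $\sum_j\vartheta(\cdot-j)=1$. For the integers $j\in[-A-1,(\log N)^2+1]$, put
$$
h^{(j)}(\sigma)=\vartheta(\sigma-j)\,h(\sigma),\qquad i(j)=\big\lceil\max\big(\log N-j,\ \tfrac12\log N\big)\big\rceil .
$$
Then $\sum_jh^{(j)}=h$ on $\mathcal D_N$, and $e^{i(j)+j}\ge N$.

Cut $[0,N]\times[j-1,j+1]$ into six rectangles of width $N/3$ and height $1$. For each rectangle, the boxes of level $i(j)$ that contain it arrive at rate at least $1$, and those that meet it arrive at rate at most $15$. Call a box of level $i(j)$ \emph{$j$-relevant} if it meets one of the six rectangles and arrives no later than the first box containing that rectangle. The number $n_j$ of $j$-relevant boxes satisfies $\E n_j\le90$. At every point of $[0,N]\times[j-1,j+1]$, the first box of level $i(j)$ is $j$-relevant.

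Fix a smooth $\zeta$ supported in $(-\pi,\pi)$ and equal to $1$ on $[-1,1]$. For each $j$ and each $j$-relevant box, expand
$$
\zeta(t)\,h^{(j)}(\sigma_0+t)=\sum_{l\ge1}d_l\,e_l(t),\qquad |t|\le\pi .
$$
By smoothness, $\sum_ll^3|d_l|\le CxN^{-b}(1+|j|)$. Add $\alpha^{-1}e^{\lceil b\,i(j)\rceil}l^3d_l$ to the mark $\xi_l$ of this box, for every $l$. If a box is relevant for several $j$, the additions are cumulated. Let $\eta^*$ be the field built from the new marks.

The sum $D$ of the absolute values of all the additions depends only on the positions and arrival times of the boxes. Moreover
$$
\E D\le Cx\sum_j(1+|j|)\,N^{-b}e^{b\,i(j)}\le Cx\sum_j(1+|j|)\max\big(e^{-bj},N^{-b/2}\big)\le C_1x .
$$
So the event $\mathcal E=\{D\le2C_1x\}$ has probability at least $1/2$. Given the positions and arrival times, the law of the new marks is at most $e^D$ times the law of the old ones, because $e^{-|\xi-d|}\le e^{|d|}e^{-|\xi|}$. Hence
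$$
\E\big[G(\eta^*)\1_{\mathcal E}\big]\le e^{2C_1x}\,\E\,G(\eta).
$$

Finally, suppose that $\mathcal E$ occurs and that all the marks of all the relevant boxes satisfy $|\xi_l|\le\frac l2\log N-2C_1x$. Then the truncations $[\cdot]_{il}$ are inactive for these boxes, both before and after the additions. In that case $\eta^*=\eta+\sum_jh^{(j)}=\eta+h$ on $\mathcal D_N$. The condition on the marks fails with probability at most
$$
\sum_j\E n_j\sum_{l\ge1}e^{2C_1x}N^{-l/2}=o(1).
$$
This proves (b). \qed

\subsection{The main theorem}

We need a variance bound for sums of layers.

\begin{lemma}\label{layers}
Let $H\in\Theta$ and $0<\beta<\min(1/2,2-2H)$. For $a\in\{1,2\}$ and $k\ge0$, let $B_{a,k}=\sum_{j\in\Z}B^j_{a,k}$. Here $B_{a,k}^j$ belongs to the $q$-th chaos of the restriction of $W$ to a set $\Omega^j_{a,k}\subset[j,j+\Lambda+1]\times\R$. Assume that
$$
\|B^j_{a,k}\|_2\le C_0\,\epsilon_j,\qquad\mbox{where}\quad\epsilon_j=\min\big(r_j^{H-1/2},\,r_j^{H-1}\big),
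$$
and that each $\Omega_{a,k}^j$ meets at most $C_0(1+r_j)$ of the sets $\Omega^{j'}_{a',k'}$. Then
$$
\sd\Big(\frac1N\sum_{k<N}B_{1,k}B_{2,k}\Big)\le CN^{-\beta},
$$
where $C$ depends only on $C_0,\Lambda,q,\Theta$ and a lower bound for $2-2H-\beta$.
\end{lemma}

\pf{} By symmetry, consider $j\le j'$ and the products $B^j_{1,k}B^{j'}_{2,k}$. Their $L^2$ norms are at most $C\epsilon_j\epsilon_{j'}$. Each of them is correlated with at most $C(1+r_j)$ of the others. If $j'-j\le\Lambda+1$, this follows from the assumption on the sets, since $r_{j'}\le Cr_j$. If $j'-j>\Lambda+1$, the two layers are independent and centered. The covariance is then $\E[B^j_{1,k}B^j_{1,l}]\,\E[B^{j'}_{2,k}B^{j'}_{2,l}]$, which vanishes unless $\Omega^j_{1,k}$ meets $\Omega^j_{1,l}$.

The standard deviation to be estimated is therefore at most
$$
C\sum_{j\le j'}\epsilon_j\epsilon_{j'}\min\Big(1,\frac{1+r_j}N\Big)^{1/2}\le CN^{-\beta}\Big(\sum_{j<0}r_j^{H-1/2}+\sum_{j\ge0}r_j^{2H-2+\beta}\Big),
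$$
and both series converge. \qed

\pf{ of Theorem \ref{main}} It is enough to construct the family for $H$ in a neighborhood $I\subset\Theta$ of an arbitrary $H_0\in\Theta$. Indeed, $\Theta$ can then be partitioned into finitely many intervals, each contained in such a neighborhood, and the inequalities \eqref{lower} add up.

Put $b_0=b(H_0)$ and fix $\beta$ with $b_0<\beta<\min(1/2,2-2H_0)$. We take $I$ to be an interval with $\sup_Ib<\beta<\inf_I(2-2H)$. Let $\delta>0$ be small. We choose in turn $\Lambda$, then $M$, then $\alpha$ and $I$.

\medskip\noindent{\it Step 1: choice of $\Lambda$.} Let $Z'_t=I_q(\int_0^t\Gamma^\Lambda(\cdot,u)\,du)$. By dominated convergence, $\sup_{t\le1}\|Z'_t-R_t^{H_0}\|_2\le\delta$ for large $\Lambda$. We have $0\le\Gamma^\Lambda\le\Gamma_{H_0}$. By \eqref{product}, the variance of $Q_N$ is a nondecreasing function of nonnegative kernels. Hence $\sd Q_N(Z')\le K_0N^{-b_0}$ for all $N$.

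\medskip\noindent{\it Step 2: choice of $M$.} Let $Z^\circ$ be the process attached to the profile $H_0\sigma$. Its clock is $\tau_t(s)=te^{-s}$, so $S_{\tau_t}F=\int_0^\ell(1-u/\ell)\,\Gamma^\Lambda(\cdot,t-u)\,du$. Differentiating in $t$, we get
\begin{equation}\label{Zcirc}
Z^\circ_t=Z'_t-I_q\Big(\frac1\ell\int_0^\ell\!\!\int_0^t\Gamma^\Lambda(\cdot,u-w)\,du\,dw\Big).
\end{equation}
For fixed $\s$, the last kernel is an average of translates in $\y$ of the kernel of $Z'_t$, which has compact support in $\y$. The range of the translations grows with $M$. So its norm in $L^2(d\y)$ tends to $0$ as $M\to\infty$, and it never exceeds the norm of the kernel of $Z_t'$. Thus $Z^\circ_t\to Z_t'$ in $L^2$, and hence in $L^4$. By scaling, the convergence is uniform for bounded $t$.

We next show that
\begin{equation}\label{unifM}
\sd Q_N(Z^\circ)\le CN^{-\beta},\qquad\mbox{with $C$ independent of $M$.}
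\end{equation}
On $\{j\le m<j+1\}$, put $\ell_j=Me^{j+1}$ and substitute $w=\theta\ell_j$ in \eqref{Zcirc}. The increments of $Z^\circ$ become $Y'_k-\int_0^1Y^\theta_k\,d\theta$, where $Y'_k=Z'_{k+1}-Z'_k$ and the $j$-th layer of $Y_k^\theta$ has the kernel
$$
\1_{\{j\le m<j+1\}}\,\frac{\ell_j}\ell\,\1_{\{\theta\ell_j\le\ell\}}\int_{k}^{k+1}\Gamma^\Lambda(z,u-\theta\ell_j)\,du .
$$
Here $\ell_j/\ell\le e$. Since $\rho$ is supported in $[-1,1]$, the squared norm of this kernel is at most $Ce^{(2H_0-2)j}\min(1,e^j)$. It involves only points $(s,y)$ with $j\le s\le j+\Lambda+1$ and $y$ within $1/2$ of $e^{-s}([k,k+1]-\theta\ell_j)$. The same holds for $Y'_k$, without the shift. Whatever the shifts, such a set meets at most $C(1+e^j)$ of the sets of any one of these sequences. So Lemma \ref{layers} applies, with $H=H_0$, to every pair of sequences among $(Y'_k)$ and $(Y_k^\theta)$, with a constant $C_0$ independent of $M$ and of the values of $\theta$. Expanding the square and using Minkowski's inequality gives \eqref{unifM}.

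Since $\beta>b_0$, \eqref{unifM} gives $N^{b_0}\sd Q_N(Z^\circ)\le K_0$ for all $N$ beyond a threshold that does not depend on $M$. For the finitely many other $N$, we use the convergence in $L^4$. We can therefore fix $M$ such that
\begin{equation}\label{step2}
\sup_{t\le1}\|Z^\circ_t-R^{H_0}_t\|_2\le2\delta,\qquad\sup_NN^{b_0}\sd Q_N(Z^\circ)\le K_0+\delta .
\end{equation}

\medskip\noindent{\it Step 3: the family, and proof of (i).} Let $\widetilde U^H$ be the process \eqref{ZPhi} attached to the random profile $H\sigma+\eta^H(u,\sigma)$, the multiple integrals being taken conditionally on $\eta^H$. Set
$$
d(H)=\|\widetilde U^H_1\|_2,\qquad U^H=\widetilde U^H/d(H).
$$
The construction is measurable in $H$. By Proposition \ref{invariance} and the invariance of the law of $\eta^H$, the process $\widetilde U^H$ is $H$-sssi. It is centered. By \eqref{layer} and the equivalence of norms on a chaos, it has moments of all orders.

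To prove mixing, consider two bounded Lipschitz functions of finitely many increments, and shift the second one by a time $t_0$. By \eqref{layer}, we may keep only the layers $|j|\le j_0$, at the cost of an error that is small uniformly in $t_0$. For $t_0$ large, \eqref{speed} shows that the two functions then use disjoint parts of $W$. They are thus independent given $\eta^H$. Their conditional means are fixed bounded functions of $\eta^H$ and of $\eta^H(t_0+\cdot,\cdot)$. Since $\eta^H$ is mixing, the covariance tends to $0$.

As $(\alpha,H)\to(0,H_0)$, we have $v(u,s)\to e^{-s}$ for each $s$, uniformly in $u$ and in the configuration of the boxes. By \eqref{slice} and \eqref{layer},
\begin{equation}\label{conv}
\widetilde U^H_t\longrightarrow Z_t^\circ\quad\mbox{in $L^4$, uniformly for bounded $t$.}
\end{equation}

Given $\eta^H$, the variable $X^j_{k+1}-X_k^j$ involves only points $(s,y)$ with $j\le s\le j+\Lambda+1$ and $y$ within $M+1$ of $\tau_k(s)$ or of $\tau_{k+1}(s)$. By \eqref{speed} and \eqref{layer}, Lemma \ref{layers} applies conditionally. It gives $\Var(Q_N(\widetilde U^H)\,|\,\eta^H)\le CN^{-2\beta}$. By Propositions \ref{invariance} and \ref{local}(c), a constant multiple of $\E[Q_N(\widetilde U^H)\,|\,\eta^H]$ satisfies the hypothesis of Proposition \ref{env}(a) with $\mu=2-2H$. Therefore
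$$
\Var Q_N(\widetilde U^H)\le CN^{-2\beta}+C\alpha^2N^{-2b(H)},
$$
with $C$ independent of $\alpha$ and of $H\in I$.

So there is $N_0$ such that $N^{b(H)}\sd Q_N(\widetilde U^H)\le K_0$ for all $N\ge N_0$, all $H\in I$ and all small $\alpha$. For $N<N_0$ we use \eqref{step2} and \eqref{conv}. We also use the continuity of $H\mapsto R^H$. After reducing $\alpha$ and $I$, we obtain for all $H\in I$
$$
\sup_{t\le1}\|\widetilde U^H_t-R^H_t\|_2\le3\delta,\qquad\sup_NN^{b(H)}\sd Q_N(\widetilde U^H)\le K_0+2\delta .
$$
In particular $|d(H)-1|\le3\delta$. If $\delta$ was chosen small enough, then (i) holds and $|\log d(H)|\le1/8$. All the parameters are now fixed.

\medskip\noindent{\it Step 4: proof of (ii).} We may work with $\widetilde U^H$. Let $\psi_k^j$ be the value of $\psi(Y_k,\dots,Y_{k+p-1})$ when only the layers of index at most $j$ are kept. Given $\eta^H$, the difference $\psi_k^j-\psi_k^{j-1}$ has $L^2$ norm at most $Cr_j^H\min(1,1/r_j)$. These differences are conditionally independent at lags larger than $C(1+r_j)$. Summing over $j$, the conditional standard deviation of the empirical mean is at most
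$$
C\sum_{j\in\Z}r_j^H\min(1,1/r_j)\,\min\Big(1,\frac{1+r_j}N\Big)^{1/2}\le CN^{H-1}.
$$
By Propositions \ref{invariance} and \ref{local}(a), a constant multiple of its conditional expectation satisfies the hypothesis of Proposition \ref{env}(a), with $\mu=1-H$ and with $N+p$ in place of $N$. This gives (ii).

\medskip\noindent{\it Step 5: comparison of two indices.} Let $\P^N_H$ be the law of $(U^H_k)_{k\le N}$. By Proposition \ref{invariance}, it is the law of $(Z_k^{\Phi_H})_{k\le N}$ for the random profile
$$
\Phi_H(u,\sigma)=H\sigma+\eta^H(u,\sigma)-\log d(H).
$$
Fix $x>0$ and put $H'=\phi_N(H):=H+3xN^{-b(H)}$. Call $H\in I$ \emph{good} if $H'\in I$ and $\lceil i\,b(H)\rceil=\lceil i\,b(H')\rceil$ for all $i\le(\log N)^2$. These step functions have $O((\log N)^4)$ jumps in total. So the measure of the set of $H\in I$ that are not good tends to $0$. We claim that there is $L$, independent of $x$, such that
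\begin{equation}\label{compare}
\P^N_{H'}(B)\le e^{Lx}\,\P^N_H(B)+\tfrac12+o(1),
\end{equation}
uniformly over good $H$ and Borel sets $B\subset\R^N$.

For good $H$, the sums \eqref{eta} for $H$ and $H'$ agree up to the level $(\log N)^2$. Hence $\sup|\eta^{H'}-\eta^H|$ has a deterministic bound that decays faster than any power of $N$. Proposition \ref{local}(c), applied conditionally on the boxes, then gives $|\log d(H')-\log d(H)|\le CxN^{-b(H)}$ for large $N$. Consequently
$$
\Phi_{H'}=\Phi_H+h+(\eta^{H'}-\eta^H),\qquad h(\sigma)=h_0+h_1\sigma,\qquad|h_0|+|h_1|\le CxN^{-b(H)} .
$$

For a function $\zeta$ on $\mathcal D_N$, let $\Phi[\zeta]$ be the profile of slope $H$ equal to $H\sigma+[\zeta-\log d(H)]_{1/2}$ on $\mathcal D_N$ and to $H\sigma$ elsewhere. Put
$$
G(\zeta)=\P\big((Z_k^{\Phi[\zeta]})_{k\le N}\in B\big).
$$
For large $N$ we have $|h|\le1/4$ on $\mathcal D_N$. On this set, $\Phi_H=\Phi[\eta^H]$ and $\Phi_{H'}=\Phi[\eta^H+h]+(\eta^{H'}-\eta^H)$. For $\sigma>(\log N)^2$, any two profiles differ by at most $1+\sigma$. So, for $\mu\ge1-H_+$, both
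$$
\big\|\Phi_H-\Phi[\eta^H]\big\|_{\mu,N}\qquad\mbox{and}\qquad\big\|\Phi_{H'}-\Phi[\eta^H+h]\big\|_{\mu,N}
$$
decay faster than any power of $N$. By Proposition \ref{local}(b),
$$
\P^N_H(B)=\E\,G(\eta^H)+o(1),\qquad\P^N_{H'}(B)=\E\,G(\eta^H+h)+o(1).
$$
Now \eqref{compare} follows from Proposition \ref{env}(b).

\medskip\noindent{\it Step 6: proof of (iii).} We average a two-point bound over $H$, as in Le Cam's argument on superefficiency (see \cite{vdV}, Chapter 8). Let $E\subset I$. Let $p_N(H)$ be the probability in \eqref{lower}, extended by $0$ outside $I$. For large $N$ we have $N^{-b(H')}\le2N^{-b(H)}$. So $|T_N-H'|<xN^{-b(H')}$ implies $|T_N-H|\ge xN^{-b(H)}$. Applying \eqref{compare} to the last event, we get for good $H$
$$
1-p_N(\phi_N(H))\le e^{Lx}p_N(H)+\tfrac12+o(1).
$$
The maps $\phi_N$ tend to the identity in $C^1$. Hence $\1_{\phi_N(E)}\cdot(\phi_N^{-1})'\to\1_E$ in $L^1$, as one sees by approximating $\1_E$ with continuous functions. Since $0\le p_N\le1$, it follows that $\int_Ep_N\circ\phi_N-\int_Ep_N\to0$. Integrating the previous inequality over $E$ gives
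$$
\frac{|E|}2\le(1+e^{Lx})\,\liminf_{N\to\infty}\int_Ep_N(H)\,dH,
$$
which implies \eqref{lower}. \qed

\pf{ of Corollary \ref{minimax}} The upper bound is Theorem \ref{upper}. For the lower bound, choose for each $N$ an estimator that attains the infimum up to $1/N$. We have $U^H\in\mathcal N$ for $H\in E$. So \eqref{lower} with $x=1$ and Markov's inequality show that the lower limit of the minimax risk is at least $e^{-L}/4$. \qed

\pf{ of Corollary \ref{nogauss}} For an integer $n\ge1$, let $E_n$ be the Borel set of $H\in\Theta$ such that
$$
\limsup_{N\to\infty}\P\big(N^{b(H)}|T_N(U^H)-H|\ge x\big)\le n\,e^{-x^2/n}\qquad\mbox{for all integers }x\ge1 .
$$
Every $H$ at which (a) or (b) fails belongs to some $E_n$. By \eqref{lower} and Fatou's lemma,
$$
\tfrac14|E_n|\,e^{-Lx}\le|E_n|\,n\,e^{-x^2/n}\qquad\mbox{for all integers }x\ge1 .
$$
Letting $x\to\infty$ gives $|E_n|=0$. \qed

\begin{thebibliography}{99}
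\small
\bibitem{As} O.J. Assaad (2026). Quadratic variations of rough generalized Hermite processes: hidden long memory and a universal Gaussian boundary field. arXiv:2609.27789.
\bibitem{ALT} A. Ayache, L. Loosveldt and C.A. Tudor (2026). Modified weighted power variations of the Hermite process and applications to integrated volatility. arXiv:2601.02025.
\bibitem{AT} A. Ayache and C.A. Tudor (2024). Asymptotic normality for a modified quadratic variation of the Hermite process. {\it Bernoulli} 30. arXiv:2304.10947.
\bibitem{BaT} S. Bai and M.S. Taqqu (2018). How the instability of ranks under long memory affects large-sample inference. {\it Statist. Sci.} 33.
\bibitem{BT10} J.-M. Bardet and C.A. Tudor (2010). A wavelet analysis of the Rosenblatt process: chaos expansion and estimation of the self-similarity parameter. {\it Stochastic Process. Appl.} 120.
\bibitem{BT} J.-M. Bardet and C.A. Tudor (2014). Asymptotic behavior of the Whittle estimator for the increments of a Rosenblatt process. {\it J. Multivariate Anal.} 131. arXiv:1302.5890.
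\bibitem{BGR} C. Bordenave, Y. Gousseau and F. Roueff (2006). The dead leaves model: a general tessellation modeling occlusion. {\it Adv. in Appl. Probab.} 38.
\bibitem{Chi} Z. Chi (2001). Construction of stationary self-similar generalized fields by random wavelet expansion. {\it Probab. Theory Related Fields} 121.
\bibitem{CTV} A. Chronopoulou, C.A. Tudor and F.G. Viens (2011). Self-similarity parameter estimation and reproduction property for non-Gaussian Hermite processes. {\it Commun. Stoch. Anal.} 5. arXiv:0807.1208.
\bibitem{CRTT} M. Clausel, F. Roueff, M.S. Taqqu and C.A. Tudor (2014). Wavelet estimation of the long memory parameter for Hermite polynomial of Gaussian processes. {\it ESAIM Probab. Stat.} 18.
\bibitem{Da} R. Dahlhaus (1989). Efficient parameter estimation for self-similar processes. {\it Ann. Statist.} 17.
\bibitem{DM} R.L. Dobrushin and P. Major (1979). Non-central limit theorems for non-linear functionals of Gaussian fields. {\it Z. Wahrsch. Verw. Gebiete} 50.
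\bibitem{FT} R. Fox and M.S. Taqqu (1986). Large-sample properties of parameter estimates for strongly dependent stationary Gaussian time series. {\it Ann. Statist.} 14.
\bibitem{GRS} L. Giraitis, P.M. Robinson and A. Samarov (1997). Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long range dependence. {\it J. Time Ser. Anal.} 18.
\bibitem{GS} L. Giraitis and D. Surgailis (1990). A central limit theorem for quadratic forms in strongly dependent linear variables and its application to asymptotical normality of Whittle's estimate. {\it Probab. Theory Related Fields} 86.
\bibitem{GT} L. Giraitis and M.S. Taqqu (1999). Whittle estimator for finite-variance non-Gaussian time series with long memory. {\it Ann. Statist.} 27.
\bibitem{GH} A. Gloter and M. Hoffmann (2007). Estimation of the Hurst parameter from discrete noisy data. {\it Ann. Statist.} 35.
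\bibitem{LP} G. Last and M. Penrose (2017). {\it Lectures on the Poisson Process}. Cambridge University Press.
\bibitem{NP} I. Nourdin and G. Poly (2013). Convergence in total variation on Wiener chaos. {\it Stochastic Process. Appl.} 123.
\bibitem{Nu} D. Nualart (2006). {\it The Malliavin Calculus and Related Topics}, second edition. Springer.
\bibitem{So} P. Soulier (2009). Best attainable rates of convergence for the estimation of the memory parameter. arXiv:0906.0180.
\bibitem{Ta} M.S. Taqqu (1979). Convergence of integrated processes of arbitrary Hermite rank. {\it Z. Wahrsch. Verw. Gebiete} 50.
\bibitem{TV} C.A. Tudor and F.G. Viens (2009). Variations and estimators for self-similarity parameters via Malliavin calculus. {\it Ann. Probab.} 37.
\bibitem{vdV} A.W. van der Vaart (1998). {\it Asymptotic Statistics}. Cambridge University Press.
\end{thebibliography}

\end{document}
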